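# Learning Linearized Models from Outputs with State Resets: Optimal Rates and the Price of an Unknown Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn the linearization of a nonlinear system whose state can be reset exactly but is seen only through an unknown noisy sensor. Process noise then passes through the nonlinearity before it is measured, so shrinking the experiments no longer removes the bias. We remove it by injecting copies of the process noise at the reset. For Gaussian process noise with known covariance and $N$ experiments of a fixed length, we prove a dichotomy. Either one fixed algorithm attains the full-state rate $N^{-1/4}$, or no algorithm improves on $N^{-1/5}$ in the local minimax sense. If the linearization is observable and the length is at least the state dimension, the first case holds at all noise levels outside a discrete set, with no stability or growth assumption. We then show that knowledge of the noise distribution is essential. Take any observable linear system with nondegenerate Gaussian noises and at least one unmeasured direction, and allow arbitrarily small smooth perturbations of its dynamics and its process noise density. Accuracy $\epsilon$ takes $O(\epsilon^{-4})$ samples if the user can sample the process noise. Otherwise it takes at least $\exp(\epsilon^{-a})$ samples in the worst case, for some $a>0$.

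## I. Introduction

Many controllers are designed from the linearization of a plant at an equilibrium, and this linearization often has to be estimated from data. Finite sample theory is well developed for plants that are exactly linear, including those with unmeasured states [3], [4]. For nonlinear plants with a measured state, [5] treats Lipschitz unmodeled dynamics. Xin, Chiu and Sundaram [1] require only a local bound on the nonlinearity. They reset the system near the equilibrium and run it for one step, so that the noise never enters the nonlinearity. The resulting error is $O(N^{-1/4})$ for any sub-Gaussian noise [2].

This method depends on measuring the whole state. If some coordinates are hidden, the system must run for several steps before they affect the output. Meanwhile the noise moves the state by an amount that the user cannot reduce. What is measured is then a response averaged over a region where the dynamics are unknown. The bias caused by process noise is well documented for Wiener systems [6] and for best linear approximations [7].

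The closest approach to removing it that we know of is that of Wahlberg, Welsh and Ljung [8]. They apply indirect inference [9] to a parametric Wiener system with a known nonlinearity, matching statistics of the data to those of a simulated model. We borrow the matching principle, but use the plant as its own simulator, so neither the dynamics nor the sensor needs a model. Also related is [10], which learns linear dynamics from nonlinear observations that determine the state exactly. Its lower bound for noisy observations comes from errors-in-variables regression, where logarithmic rates are classical [11]. Our logarithmic lower bound holds even though the sensor is known and linear and the state can be set exactly.

We prove the following results.

- **A calibrated estimator (Theorem 1).** Suppose that the noise has a smooth density that the user can sample, and that a condition we call statistical observability holds. Then the error is $O(N^{-1/4})$.
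- **Sufficient conditions (Theorem 2, Corollary 1).** For Gaussian noise and long enough experiments, Kalman's rank condition on the linearization implies statistical observability outside a discrete set of noise levels. If the noise is also small, its covariance may be unknown within a given compact convex set. For bounded perturbations of observable linear systems, both conclusions hold at every noise level.
- **Optimality (Theorem 3).** For Gaussian noise, statistical observability is necessary for the rate $N^{-1/4}$. One Fisher information number determines the local sample complexity at high accuracy, up to a polynomial in the dimensions.
- **The price of an unknown noise distribution (Theorem 4).** Near every observable linear Gaussian system with a noisy sensor and a hidden direction, no polynomial rate is possible when the noise density is only known to be close to Gaussian.

Section II fixes notation, and Section III gives the problem and the algorithm. Section IV contains the theorems and their proofs. Section V gives examples, including one where identification without resets is impossible, and Section VI concludes.

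## II. Notation

A prime denotes transposition, $\|\cdot\|$ is the Euclidean, Hilbert or operator norm, and $e_i$ is the $i$-th coordinate vector. For an injective linear map $J$ from $\mathbb R^n$ to a Hilbert space, $J^\dagger=(J^*J)^{-1}J^*$. The density of $\mathcal N(0,\Sigma)$ is $\phi_\Sigma$, where always $\Sigma\succ0$. We write $\partial_e$ for a directional derivative, and $\|h\|_{(r)}$ for the largest supremum norm of $h$ and its partial derivatives of order at most $r$. Densities on $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathbb T^2$ are relative to the uniform probability measure.

Total variation, Kullback–Leibler divergence and Hellinger distance are written $\mathrm{TV}$, $\mathrm{KL}$ and $H$, with $H^2=\int(\sqrt p-\sqrt q)^2$. The letter $K$ denotes a constant that may change from line to line.

## III. Problem Formulation and System Identification Algorithm

Consider the system
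$$x_{k+1}=f(z_k)+w_k,\qquad y_k=g(x_k)+v_k, \tag{1}$$
where $z_k=(x_k,u_k)\in\mathbb R^n\times\mathbb R^p$ and $d=n+p$. The maps $f$ and $g$ are Borel and unknown. The sequences $(w_k)$ and $(v_k)$ are i.i.d. and independent of each other. The law of $v_k$ is arbitrary unless stated otherwise. The goal is to estimate the matrix $\Theta=[A\ \ B]$ in the following assumption.

**Assumption 1.** There are $\beta,c>0$ such that $\|f(z)-\Theta z\|\le\beta\|z\|^2$ for $\|z\|\le c$. For each $x$, the map $u\mapsto f(x,u)$ is continuous.

**Assumption 2.** The noise $w_k$ has a three times continuously differentiable density $\rho$. Its derivatives of orders one to three along unit vectors have $L^1$ norm at most $L$.

The remainder bound is the Euclidean version of the one in [1]. In an *experiment*, the user sets $x_0$ exactly, applies inputs for at most $T$ transitions, and observes the outputs. Resets and inputs may depend on all earlier data.

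A *test* $\pi$ is a rule that chooses $u_0,\dots,u_{T-2}$ causally from the outputs and a random seed. Its *record* $Y$ consists of the seed and $y_0,\dots,y_{T-1}$. Let $P_x^\pi$ be the law of the record when the test starts at $x$. A *feature* is a measurable map $\psi$ from records to the unit ball of a separable real Hilbert space. Given $\pi$ and $\psi$, define
$$\Phi(x)=\int\psi\,dP^\pi_x,\qquad \mu(m)=\int\Phi(x)\rho(x-m)\,dx,\qquad J=D\mu(0). \tag{2}$$
By Assumption 2, the first three derivatives of $\mu$ are bounded by $L$, and $Je=-\int\Phi\,\partial_e\rho$. No smoothness of $\Phi$ is needed.

If we set $z_0=z$, let one transition occur and then run the test, the mean feature is $\mu(f(z))$. Its derivative at the origin is $J\Theta$. The factor $J$ depends on the global behavior of $f$ and $g$, but it can be measured. Indeed, resetting the state to $m$ plus an artificial copy of the noise gives the mean feature $\mu(m)$. We allow the artificial noise to have a density $\tilde\rho$ that differs from $\rho$.

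**Algorithm 1: Data acquisition**

*Input:* a test $\pi$, a feature $\psi$, steps $q,s>0$, a repetition count $M$, and a sampler for $\tilde\rho$.

1. *Probing.* For each $i\le d$ and each sign, repeat $M$ times: set $z_0=\pm qe_i$, let one transition occur, and run $\pi$ from $x_1$. Let $a_i^\pm$ be the average feature.
2. *Calibration.* For each $j\le n$ and each sign, repeat $M$ times: draw $\tilde w\sim\tilde\rho$, and run $\pi$ from $x_0=\pm se_j+\tilde w$. Let $b_j^\pm$ be the average feature.

**Algorithm 2: System identification**

1. Form $\hat G$ with columns $(a_i^+-a_i^-)/(2q)$, and $\hat J$ with columns $(b_j^+-b_j^-)/(2s)$.
2. Return $\hat\Theta=\hat J^\dagger\hat G$, or zero if $\hat J$ is not injective.

The number of experiments is $N=2(d+n)M$.

The *default test* applies i.i.d. standard Gaussian inputs, which form its seed. The *default feature* maps $Y$ to the function $\xi\mapsto e^{\mathrm i\xi'Y}$ in $L^2(\mathcal N(0,I))$, viewed as a real Hilbert space. This is the Gaussian kernel embedding [13]. Since $\langle\psi(Y),\psi(\tilde Y)\rangle=e^{-\|Y-\tilde Y\|^2/2}$, Algorithm 2 needs only kernel evaluations and the inverse of an $n\times n$ matrix.

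**Definition 1.** A function $\lambda\in L^1(\mathbb R^n)$ is *invisible* if the signed measure $\int P_x^\pi\lambda(x)\,dx$ vanishes for every test $\pi$. The system is *statistically observable* if no $\partial_e\rho$ with $e\ne0$ is invisible.

In words, every small shift of the noisy state changes the law of some record to first order. This is a finite-dimensional, infinitesimal version of van Handel's notion of observability [12].

When $\rho=\phi_\Sigma$, take $x_0\sim\mathcal N(0,\Sigma)$ and define
$$S_\pi=\mathbb E[\Sigma^{-1}x_0\mid Y],\qquad \mathcal I_\pi=\mathbb E[S_\pi S_\pi'],\qquad \gamma=\sup_\pi\lambda_{\min}(\mathcal I_\pi). \tag{3}$$
Thus $\mathcal I_\pi$ is the Fisher information in the record about the mean of the state.

## IV. Theoretical Analysis

### A. Intermediate results

We first record two standard tools.

**Lemma 1** ([16, Theorem 3.3]). Let $X_i$ be independent centered vectors in a separable Hilbert space, with $\|X_i\|\le b$ and $\sum_i\mathbb E\|X_i\|^2\le V$. Then $\|\sum_iX_i\|\le\sqrt{2Vt}+2bt$ with probability at least $1-2e^{-t}$.

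**Lemma 2** (see [17, Chapter 2]). We have $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$. If two data laws satisfy $\mathrm{TV}\le1/2$ and their parameters are at least $2\epsilon$ apart, then every estimator errs by at least $\epsilon$ with probability at least $1/4$ under one of them.

The next lemma shows that the default choices detect whatever any test can detect, including tests that use feedback.

**Lemma 3.** Under Assumptions 1 and 2, with the default test and feature, $\int\Phi\lambda=0$ if and only if $\lambda$ is invisible. In particular, $J$ is injective if and only if the system is statistically observable. For Gaussian noise, this is also equivalent to $\gamma>0$.

*Proof.* An invisible $\lambda$ clearly has $\int\Phi\lambda=0$. For the converse, consider a deterministic test $u_k=\pi_k(y_0,\dots,y_k)$. Given $x_0$, the later states and the sensor noises have density
$$\prod_{k=0}^{T-2}\rho\big(x_{k+1}-f(x_k,\pi_k(y_0,\dots,y_k))\big)$$
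relative to Lebesgue measure times the law of the sensor noises. If a sequence of tests converges pointwise, so do these densities. Scheffé's lemma and dominated convergence then show that
$$\nu_\pi(E)=\int P^\pi_x(E)\lambda(x)\,dx$$
is continuous under pointwise convergence of $\pi$, for every Borel set $E$ of output sequences.

Suppose that $\int\Phi\lambda=0$, and write $\nu_u$ for $\nu_\pi$ when $\pi$ is a fixed input sequence $u$. The signed measure $\phi_I(u)\,du\,\nu_u(dy)$ has zero Fourier transform, so it vanishes. Hence $\nu_u(E)=0$ for almost every $u$, and by continuity for every $u$.

If $\pi$ takes countably many values, then
$$\nu_\pi(E)=\sum_u\nu_u\big(E\cap\{y:\pi(y)=u\}\big)=0.$$
Every deterministic test is a pointwise limit of such tests, obtained by rounding its inputs. Randomized tests are handled by conditioning on the seed. Thus $\lambda$ is invisible.

For Gaussian noise, $\int P_x^\pi\partial_e\rho(x)\,dx$ has density $-e'S_\pi$ relative to the law of $Y$. It vanishes exactly when $e'\mathcal I_\pi e=0$. Therefore $\gamma>0$ implies statistical observability, and injectivity of the default $J$ implies $\mathcal I_\pi\succ0$ for the default test. ∎

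**Lemma 4.** Let $\rho=\phi_\Sigma$, and let $Q_m^\pi$ be the law of the record when $x_0\sim\mathcal N(m,\Sigma)$. There is a $K$ depending only on $\Sigma$ such that, for every test, every unit vector $e$, and $\|m\|,|t|\le1$,
$$H(Q^\pi_m,Q^\pi_{m+te})\le|t|\Big(\sqrt{e'\mathcal I_\pi e}+K(\|m\|+|t|)\Big).$$

*Proof.* All expectations and norms $\|\cdot\|_k$ refer to $x_0\sim\mathcal N(0,\Sigma)$. Let $\Lambda_m=\exp(m'\Sigma^{-1}x_0-m'\Sigma^{-1}m/2)$. The density of $Q_m^\pi$ relative to $Q_0^\pi$ is $p_m=\mathbb E[\Lambda_m\mid Y]$.

The map $m\mapsto\Lambda_m$ is smooth in every $L^k$ with $k<\infty$, and conditional expectation is a contraction. Hence
$$p_{m+te}-p_m=t\,e'S_\pi+\mathcal R,\qquad \|\mathcal R\|_4\le K|t|(\|m\|+|t|),\qquad \|p_m-1\|_8\le K\|m\|.$$
Jensen's inequality gives $\|p_m^{-1/2}\|_8\le\|\Lambda_m^{-1/2}\|_8\le K$. Since $|p_m^{-1/2}-1|\le|p_m-1|p_m^{-1/2}$, we get $\|p_m^{-1/2}-1\|_4\le K\|m\|$. The claim now follows from
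$$H\le\|(p_{m+te}-p_m)p_m^{-1/2}\|_2\le|t|\,\|e'S_\pi\|_2+|t|\,\|e'S_\pi\|_4\|p_m^{-1/2}-1\|_4+\|\mathcal R\|_4\|p_m^{-1/2}\|_4.\qquad\blacksquare$$

The last two lemmas prepare Theorem 4. There, a faint ripple in the noise density resonates with a faint ripple in the dynamics and cancels a change in the linearization. Lemma 5 arranges for the cancellation to hold in many moments at once. Below, $X=\cos U$ with $U$ uniform on $\mathbb T$.

**Lemma 5.** Let $\omega\ge1$ be an integer, $0<\eta<1$, and $\kappa=\eta/(8\omega^5)$. Let $\theta$ have the Poisson density $P_\eta(\theta)=\sum_{k\in\mathbb Z}\eta^{|k|}e^{\mathrm ik\theta}$ and be independent of $U$. There is a smooth function $\Gamma:\mathbb T^2\to[-1,1]$ with the following properties. It satisfies $\Gamma(0,0)=0$, its first and second derivatives are bounded by an absolute constant, and for every $t$ the variable
$$\Gamma(t+\theta,U)+\kappa\sin t$$
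has the same first $\omega$ moments as $X$.

*Proof.* Let $\mathsf T_k$ be the Chebyshev polynomials, so that $\mathsf T_k(\cos\varphi)=\cos k\varphi$. For $1\le j\le\omega$, set
$$h_j(\varphi)=2\sum_{k=1}^\omega\mathbb E[\mathsf T_k^{(j)}(X)]\cos k\varphi.$$
Checking on the basis $\mathsf T_0,\dots,\mathsf T_\omega$ shows that every polynomial $F$ of degree at most $\omega$ satisfies
$$\mathbb E[F(\cos U)h_j(U)]=\mathbb E[F^{(j)}(X)]. \tag{4}$$
Markov's polynomial inequality states that $\sup|F^{(1)}|\le\omega^2\sup|F|$ on $[-1,1]$ for such $F$. Thus $h_j$ and its first two derivatives are bounded by $2\omega^{2j+3}$.

Let $s_j$ be the trigonometric polynomial obtained from $(-\sin t)^j$ by dividing its $k$-th Fourier coefficient by $\eta^{|k|}$. Then
$$\mathbb E[s_j(t+\theta)]=(-\sin t)^j. \tag{5}$$
The Fourier coefficients of $\sin^j$ are supported on $|k|\le j$ and have absolute sum one. So $s_j$ and its first two derivatives are bounded by $j^2\eta^{-j}$. Define
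$$\mathsf p(t,\varphi)=1+\sum_{j=1}^\omega\frac{\kappa^j}{j!}s_j(t)h_j(\varphi).$$
With $a=\kappa\omega^2/\eta=1/(8\omega^3)$, we have
$$\|\mathsf p-1\|_{(2)}\le2\omega^3\sum_{j\ge1}\frac{j^2a^j}{j!}=2\omega^3a(1+a)e^a\le\tfrac12.$$
Each $h_j$ has mean zero, so $\mathsf p(t,\cdot)$ is a probability density on $\mathbb T$.

Define $\varphi(t,u)$ by $\int_{\pi/2}^{\varphi(t,u)}\mathsf p(t,\varphi)\,d\varphi=u$, and put $\Gamma(t,u)=\cos\varphi(t,u)$. This function is smooth and $2\pi$-periodic in both arguments, and $\Gamma(0,0)=0$. Since $\mathsf p\ge1/2$, implicit differentiation bounds its first two derivatives by an absolute constant.

The angle $\varphi(t,U)$ has density $\mathsf p(t,\cdot)$. By (4), (5) and Taylor's formula,
$$\mathbb E\,F(\Gamma(t+\theta,U))=\sum_{j=0}^\omega\frac{(-\kappa\sin t)^j}{j!}\mathbb E\,F^{(j)}(X)=\mathbb E\,F(X-\kappa\sin t).$$
Taking $F(x)=(x+\kappa\sin t)^k$ for $k\le\omega$ completes the proof. ∎

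**Lemma 6.** Fix orthonormal vectors $\ell,b\in\mathbb R^n$, a covariance $\Sigma$, a matrix $W$, and a nondegenerate Gaussian vector $\zeta$. Write $\vartheta(w)=(\omega\ell'w,\omega b'w)\in\mathbb T^2$. The following holds for all integers $\omega$ above a threshold that depends only on these data.

Let $\nu$ be a density on $\mathbb T^2$, and let $D:\mathbb T^2\to[-2,2]$ have, under $\nu$, the same first $\omega$ moments as $X$. Let $w$ have density $\phi_\Sigma(w)\nu(\vartheta(w))/Z$, where $Z$ is the normalizing constant, and let $w^\circ\sim\mathcal N(0,\Sigma)$. If $w,w^\circ,X,\zeta$ are independent, then $|Z-1|\le e^{-\omega}$ and
$$\mathrm{TV}\Big(W\big(w+\omega^{-3}D(\vartheta(w))b\big)+\zeta,\ \ W\big(w^\circ+\omega^{-3}Xb\big)+\zeta\Big)\le e^{-\omega}.$$

*Proof.* Let $O=Ww^\circ+\zeta$. Given $O$, the vector $w^\circ$ is Gaussian with a fixed positive definite covariance. By its Fourier series, the conditional density of $\vartheta(w^\circ)$ differs from one by at most
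$$\delta_\omega=\sum_{j\in\mathbb Z^2\setminus\{0\}}e^{-\omega^2\|j\|^2/K}.$$
Hence $|Z-1|\le\delta_\omega$. Let $\vartheta^\circ\sim\nu$ be independent of $O$. After reweighting by $\nu$, the law of $(Ww+\zeta,\vartheta(w))$ has a density between $(1-\delta_\omega)/Z$ and $(1+\delta_\omega)/Z$ relative to the law of $(O,\vartheta^\circ)$. For large $\omega$, these two laws are within $2\delta_\omega$ in total variation.

It remains to compare $O+\omega^{-3}D(\vartheta^\circ)Wb$ with $O+\omega^{-3}XWb$. For a Borel set $E$, let $F(t)=\mathbb P(O+t\omega^{-3}Wb\in E)$. Differentiating the Gaussian density produces Hermite polynomials and gives $|F^{(k)}|\le\sqrt{k!}\,(K\omega^{-3})^k$.

The Taylor polynomial of $F$ of degree $\omega$ has the same expectation at $D(\vartheta^\circ)$ and at $X$. The two probabilities of $E$ therefore differ by at most $2(2K\omega^{-3})^{\omega+1}$. The sum of this bound and $2\delta_\omega$ is below $e^{-\omega}$ for large $\omega$. ∎

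### B. Main Results

For a test and a feature with $J$ injective, let $\alpha=1/\|J^\dagger\|$ and
$$\sigma_\psi^2=\mathbb E\|J^\dagger(\psi(Y)-\mu(0))\|^2\le\alpha^{-2},\qquad x_0\sim\rho.$$

**Theorem 1 (finite sample bound).** Suppose that Assumption 1 holds, both $\rho$ and $\tilde\rho$ satisfy Assumption 2, and $J$ is injective. For $\delta\in(0,1)$, put
$$\tau=\sqrt{\log(6/\delta)/M},\qquad \Delta=\sup_{\|e\|=1}\int|\partial_e\tilde\rho-\partial_e\rho|.$$
There is a $K$, depending only on upper bounds for $d,\beta,\|\Theta\|,L,1/\alpha$ and $1/c$, such that the following holds. If $\tau+\Delta\le1/K$, $s=\tau^{1/3}$ and $\tau^{2/3}\le q\le\tau^{1/3}$, then with probability at least $1-\delta$,
$$\|\hat\Theta-\Theta\|\le\underbrace{\frac{\sqrt d\,\sigma_\psi\tau}{q}}_{\text{noise}}+\underbrace{\sqrt d\,\beta q}_{\text{nonlinearity}}+\underbrace{K(\tau^{2/3}+\Delta)}_{\text{calibration}}. \tag{6}$$
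In particular, take the default test and feature, $\tilde\rho=\rho$ and $q=\sqrt\tau$. Then the error is $O((\log(6/\delta)/N)^{1/4})$ on every statistically observable system satisfying Assumptions 1 and 2.

*Proof.* Write $m_i^\pm=f(\pm qe_i)=\pm q\Theta e_i+r_i^\pm$, where $\|r_i^\pm\|\le\beta q^2$, and expand $\mu$ to second order at zero. The quadratic terms in $\mu(m_i^+)-\mu(m_i^-)$ combine to
$$\tfrac12D^2\mu(0)[m_i^++m_i^-,\ m_i^+-m_i^-],$$
which has norm at most $Kq^3$. The cubic remainders obey the same bound. Thus
$$\mathbb E\hat G=J\Theta+JR_1+R_2,\qquad \|R_1\|\le\sqrt d\,\beta q,\qquad\|R_2\|\le Kq^2, \tag{7}$$
where $R_1$ has columns $(r_i^+-r_i^-)/(2q)$. In the same way, $\|\mathbb E\hat J-J\|\le\Delta+Ks^2$.

The operator $\hat G-\mathbb E\hat G$ is a sum of $2dM$ independent centered terms. In Hilbert–Schmidt norm, each is bounded by $1/(qM)$, and their second moments sum to at most $d/(2q^2M)$. Apply Lemma 1 with $t=\log(6/\delta)$ to this sum and to the corresponding sum for $\hat J$. Each of the bounds
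$$\|\hat G-\mathbb E\hat G\|\le3\sqrt d\,\tau/q,\qquad\|\hat J-\mathbb E\hat J\|\le3\sqrt n\,\tau/s \tag{8}$$
then fails with probability at most $\delta/3$.

When the test starts from $m+w$, the quantity $\mathbb E\|J^\dagger(\psi(Y)-\mu(0))\|^2$ is Lipschitz in $m$ with constant $4L/\alpha^2$. So in each probing experiment, $J^\dagger\psi(Y)$ has total variance at most $\sigma_\psi^2+Kq$. A third application of Lemma 1 gives, except with probability $\delta/3$,
$$\|J^\dagger(\hat G-\mathbb E\hat G)\|\le\frac{\sqrt d(\sigma_\psi+K\sqrt q)\tau}{q}+\frac{2\tau^2}{\alpha q}\le\frac{\sqrt d\,\sigma_\psi\tau}{q}+K\tau^{2/3}. \tag{9}$$

On the event (8), we have $\|\hat G-J\Theta\|\le K$ and $\|\hat J-J\|\le K(\tau^{2/3}+\Delta)$. The latter is at most $\alpha/2$ when $\tau+\Delta$ is small enough. Then $\|\hat J^\dagger\|\le2/\alpha$ and $\|\hat J^\dagger-J^\dagger\|\le K\|\hat J-J\|$. Finally,
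$$\hat\Theta-\Theta=J^\dagger(\hat G-J\Theta)+(\hat J^\dagger-J^\dagger)(\hat G-J\Theta)+\hat J^\dagger(J-\hat J)\Theta.$$
Equations (7) and (9) bound the first term, and the other two are at most $K(\tau^{2/3}+\Delta)$. This proves (6). The last assertion follows from Lemma 3. ∎

We next derive statistical observability from Kalman's rank condition, and prepare for an unknown covariance. Let $\rho=\phi_\Sigma$, and let $\mathcal K$ be a compact convex set of positive definite matrices containing $\Sigma$. Call the system *covariance observable on $\mathcal K$* if none of the following functions is invisible:
$$\phi_V-\phi_\Sigma\quad(V\in\mathcal K\setminus\{\Sigma\}),\qquad \tfrac{d}{dt}\phi_{\Sigma+tE}\big|_{t=0}\quad(E=E'\ne0).$$

**Theorem 2 (sufficient conditions).** Suppose that Assumption 1 holds, $\rho=\phi_\Sigma$ and $T\ge n$.

(a) Suppose that $\|g(x)-Cx\|\le\beta\|x\|^2$ for $\|x\|\le c$ and that $(A,C)$ is observable. Let $\Sigma=\sigma^2\Sigma_0$, with $f$, $g$, $\Sigma_0$ and the law of $v_k$ fixed. Then the system is statistically observable for every $\sigma>0$ outside a set that has finitely many points in each bounded interval.

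(b) Under the hypotheses of (a), fix a compact convex set $\mathcal K_0\ni\Sigma_0$ of positive definite matrices. For all sufficiently small $\sigma$, the system is statistically observable, and covariance observable on $\sigma^2\mathcal K_0$.

(c) Suppose instead that $f(x,0)-A_\infty x$ and $g(x)-C_\infty x$ are bounded, where $(A_\infty,C_\infty)$ is observable. Then for every $\Sigma$ and every $\mathcal K$ as above, the system is statistically observable, and covariance observable on $\mathcal K$.

*Proof.* Apply zero inputs. Let $\bar Y=(g(x_0),\dots,g(x_{n-1}))$, which is a function of $\zeta=(x_0,w)$ with $w=(w_0,\dots,w_{n-2})$. The sensor noises are independent of $\bar Y$, and their joint characteristic function is nonzero on some ball $\|\xi\|\le r_0$. Every invisible $\lambda$ therefore satisfies
$$\int\mathbb E[e^{\mathrm i\xi'\bar Y}\mid x_0=x]\,\lambda(x)\,dx=0,\qquad\|\xi\|\le r_0. \tag{10}$$

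(a) Near $\zeta=0$ we have $\bar Y=\mathcal Ox_0+\mathcal Tw+O(\|\zeta\|^2)$, where $\mathcal O$ is the observability matrix of $(A,C)$ and $\mathcal T$ is a fixed matrix. Let $\Xi=\{r_0(e_i+e_j)/2:i\le j\}$, and put $l_\xi=\xi'(\mathcal Ox_0+\mathcal Tw)$ for $\xi\in\Xi$. Since sine and cosine are bounded, the local expansion gives bounds that hold for all $\zeta$:
$$|\sin\xi'\bar Y-l_\xi|\le K\|\zeta\|^2,\qquad|1-\cos\xi'\bar Y-l_\xi^2/2|\le K\|\zeta\|^3. \tag{11}$$

Let $J_\sigma$ be the matrix with rows $\mathbb E[\sin(\xi'\bar Y)x_0']\Sigma^{-1}$, $\xi\in\Xi$, where $x_0\sim\mathcal N(0,\Sigma)$. By (10), $J_\sigma e=0$ whenever $\partial_e\rho$ is invisible. By (11), the rows equal $\xi'\mathcal O+O(\sigma)$. Hence $\det(J_\sigma'J_\sigma)>0$ for all small $\sigma$.

Each entry of $J_\sigma$ is a power of $\sigma$ times an integral $\int h(\zeta)e^{-Q(\zeta)/\sigma^2}d\zeta$. Here $h$ grows at most linearly, $Q$ is a positive definite quadratic form, and neither depends on $\sigma$. Such integrals are holomorphic where $\operatorname{Re}\sigma^{-2}>0$. The determinant is therefore real analytic on $(0,\infty)$. As it is positive near zero, its zeros have no accumulation point in $[0,\infty)$.

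(b) For $V\in\mathcal K_0$, take $x_0\sim\mathcal N(0,\sigma^2V)$ and leave the law of $w$ unchanged. By (11),
$$\sigma^{-2}\,\mathbb E[1-\cos\xi'\bar Y]=\tfrac12\xi'\mathcal OV\mathcal O'\xi+c_\xi+\mathcal E_\xi(V), \tag{12}$$
where $c_\xi$ does not depend on $V$. In the variable $\bar\zeta=\zeta/\sigma$, the term $\mathcal E_\xi(V)$ is the Gaussian expectation of a function that is free of $V$ and bounded by $K\sigma\|\bar\zeta\|^3$. Differentiating the density shows that its derivative is $O(\sigma)$, uniformly on $\mathcal K_0$.

The linear map $V\mapsto(\xi'\mathcal OV\mathcal O'\xi)_{\xi\in\Xi}$ is injective on symmetric matrices. Since $\mathcal K_0$ is convex, for small $\sigma$ the map defined by (12) is injective on $\mathcal K_0$ and has an injective derivative. Together with (10) and part (a), this proves (b).

(c) Now $\bar Y-\mathcal Ox_0-\mathcal Tw$ is bounded, with $\mathcal O$ and $\mathcal T$ formed from $(A_\infty,C_\infty)$. Every $\lambda$ under consideration has Gaussian tails. The left side of (10) is then entire in $\xi$, so (10) extends to all complex $\xi$.

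If $x_0\sim\mathcal N(0,V)$ and $\xi$ is real, then
$$t^{-2}\log\mathbb E\,e^{t\xi'\bar Y}\to\tfrac12\xi'\mathcal OV\mathcal O'\xi+c_\xi\qquad(t\to\infty).$$
So $\phi_V-\phi_\Sigma$ can be invisible only if $V=\Sigma$.

The remaining candidates have the form $\lambda=F\phi_\Sigma$, where $F$ is a polynomial of degree $k\in\{1,2\}$ with leading form $F_k\ne0$. Take $x_0\sim\mathcal N(0,\Sigma)$, and let $\mathbb P_t$ be the law of $\zeta$ reweighted by $e^{t\xi'\bar Y}$. Invisibility gives $\mathbb E_tF(x_0)=0$.

The law $\mathbb P_t$ has density at most $e^{Kt}$ relative to the law reweighted by $e^{t\xi'(\mathcal Ox_0+\mathcal Tw)}$. Under the latter, $x_0\sim\mathcal N(t\Sigma\mathcal O'\xi,\Sigma)$. Hence, for every $a>0$,
$$\mathbb P_t\big(\|x_0/t-\Sigma\mathcal O'\xi\|>a\big)\le K\exp(Kt-a^2t^2/K).$$
It follows that $0=t^{-k}\mathbb E_tF(x_0)\to F_k(\Sigma\mathcal O'\xi)$ for every $\xi$. Since $\Sigma\mathcal O'$ is onto, $F_k=0$, which is a contradiction. ∎

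**Corollary 1 (unknown covariance).** Suppose that Assumption 1 holds and $\rho=\phi_\Sigma$. Suppose that the system is statistically observable, and covariance observable on a known set $\mathcal K$. Then error $O((\log(6/\delta)/N)^{1/4})$ is attainable with probability at least $1-2\delta$ without knowing $\Sigma$, once $N/\log(6/\delta)$ is large enough.

*Proof.* Use the default test and feature, and put $F(V)=\int\Phi\phi_V$. This map is smooth. By Lemma 3, its derivative at $\Sigma$ is injective, and $F(V)\ne F(\Sigma)$ on $\mathcal K\setminus\{\Sigma\}$. Compactness gives
$$\|V-\Sigma\|\le K\|F(V)-F(\Sigma)\|,\qquad V\in\mathcal K.$$

Estimate $F(\Sigma)$ by the average feature $\hat F$ of $M$ probing experiments with $z_0=0$. Choose $\bar V$ with $\bar V\succeq2V$ for all $V\in\mathcal K$. Run $M$ tests from independent states $x^i\sim\mathcal N(0,\bar V)$, and set
$$\hat F(V)=\frac1M\sum_{i=1}^M\psi(Y^i)\frac{\phi_V(x^i)}{\phi_{\bar V}(x^i)}.$$
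This estimate of $F(V)$ is unbiased, and its weights are uniformly bounded. Let $\hat\Sigma$ minimize $\|\hat F(V)-\hat F\|$ over an $M^{-1/2}$-net of $\mathcal K$ of size polynomial in $M$.

Lemma 1 and a union bound give $\|\hat\Sigma-\Sigma\|\le K\sqrt{\log(6M/\delta)/M}\le K\tau^{2/3}$ with probability at least $1-\delta$. Now apply Theorem 1 to fresh data with $\tilde\rho=\phi_{\hat\Sigma}$, for which $\Delta\le K\|\hat\Sigma-\Sigma\|$. ∎

The next result applies at each individual system and to every adaptive algorithm.

**Theorem 3 (local lower bound).** Suppose that Assumption 1 holds and $\rho=\phi_\Sigma$. There is a $K$, depending on the system and $T$, such that for every $0<\epsilon\le1/K$ there is a map $\tilde f$ with the following properties. It satisfies Assumption 1 with $2\beta$ and its own linearization, and it equals $f$ for $\|z\|\ge4\epsilon/\beta$. Every algorithm that uses
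$$N\le\frac{\beta^2}{512\,\epsilon^4(n\gamma+K\epsilon)} \tag{13}$$
experiments errs by at least $\epsilon$ with probability at least $1/4$ on $f$ or on $\tilde f$. This holds even if $g$ and both noise laws are known.

*Proof.* The matrices $\mathcal I_\pi$ form a convex set, since the seed can select between two tests. By the minimax theorem, there is a matrix $V\succeq0$ of trace one with $\operatorname{tr}(V\mathcal I_\pi)\le\gamma$ for all $\pi$. A leading unit eigenvector $e$ of $V$ satisfies $V\succeq ee'/n$. Hence $e'\mathcal I_\pi e\le n\gamma$ for all $\pi$.

Let $h=2\epsilon/\beta$. Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$, and set
$$\tilde f(z)=f(z)+t(z)e,\qquad t(z)=2\epsilon\,(e_1'z)\,\chi(\|z\|/h).$$
The two linearizations are $2\epsilon$ apart. The added remainder vanishes for $\|z\|\le h$, and is at most $2\epsilon\|z\|\le\beta\|z\|^2$ elsewhere. Also $|t(z)|\le\bar t:=8\epsilon^2/\beta$.

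Consider one experiment. Condition on the earlier data, the algorithm's randomness, $y_0$ and $z_0$. Introduce an intermediate model that uses $\tilde f$ for the first transition and $f$ afterwards. From $x_1$ onwards the algorithm runs some test. Whenever $t(z_0)\ne0$, we have $\|f(z_0)\|\le K\epsilon$. By Lemma 4, the Hellinger distance between the model $f$ and the intermediate model is at most $\bar t(\sqrt{n\gamma}+K\epsilon)$.

For $k\ge1$, the conditional density of $x_k$ given the past is bounded by $\sup\phi_\Sigma$. So $t(z_k)\ne0$ with probability at most $Kh^n$. Even if all states are revealed, the chain rule bounds the divergence between the intermediate model and the model $\tilde f$ by $KT\bar t^2h^n\le K\bar t^2\epsilon$. Thus each experiment satisfies
$$H^2\le H_0^2:=2\bar t^2(n\gamma+K\epsilon).$$

Integrating out the experiments from last to first shows that the Hellinger affinity of the full data is at least $(1-H_0^2/2)^N$. Their squared Hellinger distance is therefore at most $NH_0^2$, which is at most $1/4$ under (13). Lemma 2 completes the proof. ∎

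Finally, we show that knowledge of the noise distribution cannot be dropped. Fix matrices $A_0,B_0,C$ with $(A_0,C)$ observable and $\ker C\ne\{0\}$. Fix $\Sigma\succ0$, $R\succ0$, an integer $r\ge3$, and a tolerance $\epsilon_0\in(0,1)$. Let $\mathcal C$ be the class of systems (1) with $g(x)=Cx$ and $v_k\sim\mathcal N(0,R)$, in which $f$ and $\rho$ are smooth, $f(0)=0$, $\rho$ is even, and
$$\|f(x,u)-A_0x-B_0u\|_{(2)}\le\epsilon_0,\qquad\|\rho/\phi_\Sigma-1\|_{(r)}\le\epsilon_0.$$
All these noise laws are centered and sub-Gaussian.

**Theorem 4 (the price of an unknown noise distribution).**

(a) Let $T=n$ and let $\epsilon_0$ be small enough. Given a sampler for $\rho$, Algorithms 1 and 2 have error at most $K(\log(6/\delta)/N)^{1/4}$ with probability at least $1-\delta$, uniformly over $\mathcal C$, whenever $N\ge K\log(6/\delta)$.

(b) For every $\epsilon_0\in(0,1)$, there are $c_0>0$ and $N_0$ with the following property. Consider any algorithm that knows $\mathcal C$, has no further access to $\rho$, and uses $N_{\rm tot}\ge N_0$ transitions. It may use exact resets, feedback, and experiments of any length. On some system in $\mathcal C$, with probability at least $1/4$,
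$$\|\hat A-A\|\ge c_0(\log N_{\rm tot})^{-(r+8)}.$$
The same bound holds for estimating $\operatorname{tr}A$, which does not depend on the state coordinates.

*Proof.* (a) The nominal linear Gaussian system is statistically observable by Theorem 2(c), so its default $J$ is injective. Each transition kernel in $\mathcal C$ is within $K\epsilon_0$ of the nominal one in total variation, uniformly in $z$. Hence $\Phi$ is uniformly within $K\epsilon_0$ of its nominal value. Also $\|\partial_e\rho-\partial_e\phi_\Sigma\|_{L^1}\le K\epsilon_0$ for unit $e$. So $J$ is within $K\epsilon_0$ of its nominal value, and $\alpha$ is bounded below on $\mathcal C$ when $\epsilon_0$ is small. Assumptions 1 and 2 hold with uniform constants, and Theorem 1 applies.

(b) *The two systems.* Choose a unit vector $b\in\ker C$. By observability, $b$ is not an eigenvector of $A_0$. So there is a unit vector $\ell\perp b$ with $\ell'A_0b\ne0$. Let
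$$\omega=\lceil\log(4N_{\rm tot})\rceil,\qquad\eta=\omega^{-r-1},$$
and take $\kappa$ and $\Gamma$ from Lemma 5. Define
$$\Psi(x)=x+\omega^{-3}\,\Gamma(\omega\ell'x,\omega b'x)\,b,\qquad F_\pm(m)=m\pm\omega^{-3}\kappa\sin(\omega\ell'm)\,b,$$
$$f_\pm(x,u)=F_\pm(A_0\Psi(x)+B_0u).$$
The corresponding noise densities are
$$\rho_+(w)=\frac{\phi_\Sigma(w)P_\eta(\omega\ell'w)}{Z_+},\qquad\rho_-(w)=\frac{\phi_\Sigma(w)P_\eta(\omega\ell'w-\pi)}{Z_-}.$$

Both densities are even, and $f_\pm(0)=0$. The derivative bounds on $\Gamma$ give $\|f_\pm-A_0x-B_0u\|_{(2)}=O(1/\omega)$. Lemma 6 gives $|Z_\pm-1|\le e^{-\omega}$. Since $\sum_{k\ge1}\eta^k(k\omega)^r=O(1/\omega)$, we also have $\|\rho_\pm/\phi_\Sigma-1\|_{(r)}=O(1/\omega)$. Both systems therefore belong to $\mathcal C$ when $N_{\rm tot}$ is large.

*Their linearizations differ.* We have $A_\pm=(I\pm\omega^{-2}\kappa\,b\ell')A_0D\Psi(0)$ and $D\Psi(0)b=(1+O(\omega^{-2}))b$. The difference $A_+-A_-$ has rank one, so
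$$\|A_+-A_-\|\ge|\operatorname{tr}A_+-\operatorname{tr}A_-|=\tfrac14\,\omega^{-r-8}\,|\ell'A_0b|\,\big(1+O(\omega^{-2})\big). \tag{14}$$

*Both imitate the same linear system.* Put $\xi_k=\Psi(x_k)$ and $m_k=A_0\xi_k+B_0u_k$. Since $Cb=0$ and $\ell'b=0$,
$$y_k=C\xi_k+v_k,\qquad\xi_{k+1}=m_k+w_k+\omega^{-3}D^\pm_{m_k}(\vartheta(w_k))\,b, \tag{15}$$
where, with $t=\omega\ell'm$,
$$D_m^\pm(\theta_1,\theta_2)=\pm\kappa\sin t+\Gamma\big(t+\theta_1,\ \omega b'F_\pm(m)+\theta_2\big).$$

Let $\nu_+(\theta_1,\theta_2)=P_\eta(\theta_1)$ and $\nu_-(\theta_1,\theta_2)=P_\eta(\theta_1-\pi)$. Apply Lemma 5 at $t$ for the plus sign and at $t+\pi$ for the minus sign. For every $m$, it shows that $D_m^\pm$ has, under $\nu_\pm$, the same first $\omega$ moments as $X$. Also $|D_m^\pm|\le2$.

Define a reference model by replacing the state equation in (15) with
$$\xi_{k+1}=m_k+w_k^\circ+\omega^{-3}X_kb, \tag{16}$$
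where the $w_k^\circ\sim\mathcal N(0,\Sigma)$ and the $X_k\sim X$ are all independent. A reset to $x_0$ still sets $\xi_0=\Psi(x_0)$. This model does not depend on the sign.

*Comparison of the data.* Fix a sign, and number all transitions in chronological order. Let hybrid $j$ use (15) for the first $j$ transitions and (16) for the others. Hybrids $j-1$ and $j$ differ at only one transition, say $\xi_{k+1}=m_k+\bar w$.

Condition on everything before this transition, including $m_k$. The next transition uses (16) in both hybrids. All later data are therefore obtained, by the same randomized rule in both hybrids, from
$$\big(C\bar w+v_{k+1},\ \ A_0\bar w+w_{k+1}^\circ\big).$$
Indeed, the first component determines $y_{k+1}$ and hence the algorithm's next action. The second, together with $u_{k+1}$ and $X_{k+1}$, determines $\xi_{k+2}$. If the algorithm resets or stops, the second component is discarded.

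Apply Lemma 6 with $W=[C'\ \ A_0']'$ and $\zeta=(v_{k+1},w_{k+1}^\circ)$. It shows that the data laws of consecutive hybrids are within $e^{-\omega}$ in total variation. Summing over $j$ and over both signs, the data laws of the two systems are within $2N_{\rm tot}e^{-\omega}\le1/2$. Lemma 2 and (14) complete the proof. ∎

**Remark 1 (interpretation of the results).**

*The noise–nonlinearity trade-off survives.* The first two terms of (6) have the form found in [1], with $\sigma_\psi$ in place of the noise level. With an exact sampler, the calibration term is of lower order.

*One number measures the sensor.* Let the noise be Gaussian and $\gamma>0$. Choose a test with $\lambda_{\min}(\mathcal I_\pi)>\gamma/2$, and take $\psi=S_\pi\mathbf 1\{\|S_\pi\|\le a\}/a$. Since $J=\mathbb E[\psi S_\pi']$, we get $\sigma_\psi^2\to\operatorname{tr}\mathcal I_\pi^{-1}<2n/\gamma$ as $a\to\infty$. For large fixed $a$ and $q=\sqrt{\sigma_\psi\tau/\beta}$, bound (6) shows that
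$$N=(1+o(1))\,\frac{128\,nd^3\beta^2\log(6/\delta)}{\gamma\epsilon^4}$$
experiments suffice as $\epsilon\to0$. The same test and feature work for the alternative $\tilde f$ of Theorem 3, with $2\beta$ in place of $\beta$, because $\tilde f\to f$ uniformly. At fixed confidence, this matches (13) up to a polynomial in the dimensions. This constant uses a test and a feature tuned to the system, whereas the rate needs only the default ones. If $\gamma=0$, then (13) requires order $\epsilon^{-5}$ experiments.

*One hidden direction is the threshold.* If the known matrix $C$ were injective, then $C^\dagger y_1$ would equal $f(z_0)$ plus centered sub-Gaussian noise. The method of [1] would then give the rate $N^{-1/4}$ without knowledge of $\rho$. Theorem 4 shows that this fails as soon as $C$ has a kernel. Corollary 1 shows that the cause is uncertainty about the shape of the density, since an unknown Gaussian covariance leaves the rate unchanged for these systems.

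## V. Examples

### A. A pendulum with only its angle measured

The pendulum of [1] has
$$f(x,u)=(x_1+0.05x_2,\ \ x_2-0.49\sin x_1+0.05u),$$
where subscripts here denote coordinates. Take $g(x)=x_1$. Deleting the bounded sine term leaves an observable linear system. By Theorem 2(c) and Corollary 1, the rate $N^{-1/4}$ is attainable for every sensor noise law and every nondegenerate Gaussian process noise. The covariance need only lie in a known compact convex set of positive definite matrices.

### B. An exceptional noise level

The exceptional set in Theorem 2(a) can be nonempty. Let $n=1$ and $\Sigma=1$. For $x\ne0$, let $\iota(x)$ be the number of opposite sign with
$$e^{-x^2/2}+e^{-\iota(x)^2/2}=1.$$
Set $g(x)=x$ for $x^2\le2\log2$, and $g(x)=\iota(x)$ otherwise. Let $f(x,u)=g(x)/2+u$. Near the origin this system is linear and observable.

The involution $\iota$ reverses signs, preserves the measure $|x|\phi_1(x)\,dx$, and satisfies $g\circ\iota=g$ almost everywhere. Since $P_x^\pi$ depends on $x$ only through $g(x)$, the function $x\phi_1(x)$ is invisible. Thus $\gamma=0$. The underlying obstruction, $\mathbb E[x\mid g(x)]=0$, also appears in single-index models [18].

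### C. Without resets, the linearization may be unidentifiable

This example uses measure-preserving maps, as do the nonuniqueness constructions of nonlinear independent component analysis [15]. Write $x=(a,\zeta)\in\mathbb R\times\mathbb R^2$ and $y=a+v$, and let
$$F=\tfrac12\begin{bmatrix}1&1\\1&0\\0&1\end{bmatrix},\qquad w_k\sim\mathcal N(0,I-FF'),\qquad x_0\sim\mathcal N(0,I).$$
The noise is nondegenerate because $\|F\|^2=3/4$.

For a smooth compactly supported function $h$, the flow of the vector field $e^{\|\zeta\|^2/2}(\partial_2h,-\partial_1h)$ preserves $\mathcal N(0,I_2)$. Let $\varphi^1_s$ and $\varphi^2_s$ be such flows, with $h=\zeta_2-\zeta_1$ and $h=\zeta_1\zeta_2$ near the origin, respectively. For $t>1$, set
$$f_t(x,u)=\tfrac12ae_1+F\varphi_u^1(\varphi^2_{\log t}(\zeta)).$$
Its linearization is
$$A_t=\tfrac12\begin{bmatrix}1&t&1/t\\0&t&0\\0&0&1/t\end{bmatrix},\qquad B=\tfrac12\begin{bmatrix}2\\1\\1\end{bmatrix},\qquad C=e_1'.$$
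The left eigenvectors are $e_2'$, $e_3'$ and $(t-1,\,-t,\,1)$, and none annihilates $B$. No right eigenvector lies in $\ker C$. So every one of these linearizations is controllable and observable. It is stable for $t<2$ and unstable for $t>2$.

Suppose that $\zeta_k$ is standard Gaussian given $a_0,\dots,a_k$, the sensor noises and the user's seed. This is true for $k=0$. The input $u_k$ is determined by these variables, and both flows preserve the Gaussian law. Hence $(a_{k+1}-a_k/2,\ \zeta_{k+1})$ is conditionally $\mathcal N(0,I_3)$, and the property passes to $k+1$.

Under every feedback policy, $a_k$ is therefore the same Gaussian autoregression for all $t$. No amount of input–output data from this trajectory reveals even whether the linearization is stable.

## VI. Conclusion and Future Work

With exact resets and a smooth noise density that can be sampled, the linearization of a statistically observable system can be learned from outputs at the full-state rate. For Gaussian noise, this condition is necessary, and it follows from Kalman's rank condition outside a discrete set of noise levels. When the noise density is only approximately known, one hidden direction together with Gaussian sensor noise rules out every polynomial minimax rate.

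We do not claim that the exponent $r+8$ in Theorem 4, or the exponent $1/5$ for $\gamma=0$, is sharp. It also remains open whether Kalman's condition alone permits an unknown Gaussian covariance when the noise is large.
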